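# A Short Proof of the Real-RAM Complexity of the Bicriteria Expected Hypervolume Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives a short, self-contained proof of the complexity theorem of Emmerich, Yang, Deutz, Wang, and Fonseca. For two objectives with independent Gaussian predictions, exact computation of the expected hypervolume improvement (EHVI) over $n$ non-dominated points takes time $\Theta(n)$ if the points are sorted and $\Theta(n\log n)$ otherwise. The model is the deterministic real RAM with arithmetic, comparisons, exp, and erf. The upper bounds follow from a known one-line formula. Both lower bounds follow by differentiating that formula once, and the only further tool is the identity theorem for one complex variable. This replaces the chain of reductions and the real algebraic geometry behind the earlier $\Omega(n\log n)$ bound.

## Introduction

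The expected improvement has guided the optimization of expensive functions since the work of Mockus, Tiesis, and Žilinskas [11]. Its multicriteria version, the *Expected Hypervolume Improvement* (EHVI) [5], is evaluated many times per iteration, so its cost matters. For two objectives and independent Gaussian predictions, this cost was settled in [7]: it is $\Theta(n)$ for a sorted Pareto front approximation of size $n$, and $\Theta(n\log n)$ for an unsorted one.

The upper bounds have since received short proofs [4, 13]. The $\Omega(n\log n)$ bound has remained the deep part, since it is imported through two reductions from a theorem on the topology of semialgebraic sets. Here we prove it directly, on a real RAM with arithmetic, exp, and erf. The idea is that the EHVI is given by a different analytic function for each of the $n!$ orders of the input, while one branch of a program can compute only one of these functions.

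Section "Bayesian Global Optimization" recalls the single-objective expected improvement, and section "Expected Hypervolume Improvement" defines the problem. Section "Efficient Exact Computation" states the theorem, reviews its earlier proofs, and gives the new one. Section "Numerical Example" evaluates the formula on a small instance. Section "Notes and Further Reading" discusses the model and related ideas, and section "Summary and Outlook" concludes.

## Bayesian Global Optimization

We consider minimization and write $t^+=\max\{t,0\}$. At a candidate point, the value of objective $j$ is predicted by a Gaussian random variable $F_j$ with mean $\mu_j$ and standard deviation $\sigma_j\ge0$. Its expected improvement over a level $t$ is

$$e_j(t)=\mathrm E\,(t-F_j)^+ .$$

If $\sigma_j=0$, then $e_j(t)=(t-\mu_j)^+$. If $\sigma_j>0$, put $s=(t-\mu_j)/\sigma_j$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. From $\phi'(z)=-z\phi(z)$ we get the classical expressions [10]

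$$e_j(t)=\sigma_j\int_{-\infty}^{s}(s-z)\phi(z)\,dz=\sigma_j\bigl(s\Phi(s)+\phi(s)\bigr),\qquad e_j'(t)=\Phi(s)>0. \tag{1}$$

## Expected Hypervolume Improvement

The input consists of the following data.

| Symbol | Type | Description |
|---|---|---|
| $\mu,\ \sigma$ | $\mathbb R^2,\ [0,\infty)^2$ | Parameters of $\mathbf F=(F_1,F_2)$, with $F_1,F_2$ independent |
| $Y$ | $(\mathbb R^2)^n$ | Mutually non-dominated points $(a_1,b_1),\dots,(a_n,b_n)$ |
| $\mathbf r$ | $\mathbb R^2$ | Reference point |

The hypervolume $hv(Y)$ is the area of the union of the boxes $[a_i,r_1]\times[b_i,r_2]$. The improvement of a point $\mathbf y$ and its expectation are

$$I(\mathbf y)=hv(Y\cup\{\mathbf y\})-hv(Y),\qquad \mathrm{EHVI}=\mathrm E\,I(\mathbf F).$$

Points whose box has no area can be discarded in one pass, so we assume $a_i<r_1$ and $b_i<r_2$. We call $Y$ *sorted* if $a_1\ge\dots\ge a_n$. Non-dominance then gives $b_1\le\dots\le b_n$.

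## Efficient Exact Computation

Algorithms are deterministic and run on a real RAM with real constants and without rounding to integers. A step reads an input number, makes a two-way test such as a comparison, or applies one of

$$+,\quad-,\quad\times,\quad\div,\quad\exp,\quad\operatorname{erf}.$$

These operations evaluate each $e_j$ in constant time.

For fixed $n$, the outcomes of the tests organize the runs of an algorithm into a binary tree. On all inputs that reach a given leaf, the output is the value of one fixed *expression*, built from the inputs and constants by the six operations.

**Theorem 1.** *In this model, the worst-case time complexity of computing the bicriteria EHVI for independent Gaussian predictions is*

*(a) $\Theta(n)$ if $Y$ is sorted, and*

*(b) $\Theta(n\log n)$ if $Y$ is given in arbitrary order. In this case at least $\log_2 n!$ tests are needed.*

*The lower bounds hold for every fixed $\mu,\sigma,\mathbf r$ such that, for each $j$, we have $\sigma_j>0$ or $\mu_j<r_j$.*

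For all other parameters the EHVI is identically zero.

### State of the Art

The linear time algorithm of [7] cuts the non-dominated region into stripes and evaluates two double integrals per stripe. Zhao, Arróyave, and Qian [13] simplified the integration using a Fubini identity of Feliot, Bect, and Vazquez [8]. Deng, Sun, Zhang, and Li [4] showed that the EHVI is an ordinary hypervolume improvement in transformed coordinates. Formula (3) below is a case of both results. We derive it from the stripes of [7] and the product form of the improvement used in [3], and claim no novelty for it.

The $\Omega(n)$ bound is an adversary argument in [7], which we also use. The $\Omega(n\log n)$ bound is quoted there, and its proof has four layers:

1. Hupkens, Emmerich, and Deutz [9] set $\sigma=0$ and reduce hypervolume computation to the EHVI.
2. Beume et al. [2] reduce the UniformGap problem to hypervolume computation, in algebraic decision trees of bounded degree.
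3. The bound for UniformGap rests on Ben-Or's theorem [1].
4. Ben-Or's theorem rests on the Milnor–Thom bound for the number of components of a real algebraic set.

The recent account [6] still takes the planar hypervolume bound from [2]. This route covers neither a fixed positive variance nor algorithms that call exp and erf. We replace all four layers by the following lemma and one derivative. Recall that a function is *entire* if it is holomorphic for all complex arguments, as exp and erf are.

**Lemma 1.** *Let $C_1,\dots,C_N\subseteq\mathbb R^d$ be non-empty open sets and let $H_1,\dots,H_N$ be entire functions of $d$ variables. Suppose that, for $k\ne l$, the functions $H_k$ and $H_l$ do not coincide on any ball in $C_l$. An algorithm that returns $H_k$ on $C_k$ for every $k$ makes at least $\log_2N$ tests on some input.*

*Proof.* With at most $T$ tests there are at most $2^T$ leaves. A finite union of nowhere dense sets is nowhere dense. So for each $k$ we can choose a leaf whose inputs are dense in a ball $B_k\subseteq C_k$. Its expression $g$ is defined and continuous near each of these inputs. After shrinking the ball, we therefore have $g=H_k$ on $B_k$.

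Suppose the same leaf is chosen for $k$ and $l$. Take $p\in B_k$ and $q\in B_l$, and evaluate $g$ at $p+t(q-p)$ for complex $t$. The values of $t$ for which no division by zero occurs form a connected open set, on which $g$ is holomorphic. Indeed, we start from $\mathbb C$, and each division removes the zeros of a holomorphic function that is non-zero at $t=0$. These zeros are isolated, so their removal preserves connectedness.

This set contains $0$ and $1$, and $g-H_k$ vanishes for real $t$ near $0$. By the identity theorem it vanishes at $t=1$. Thus $H_k(q)=g(q)=H_l(q)$ for every $q\in B_l$, which forces $k=l$. Hence $2^T\ge N$. $\square$

### Efficient Algorithm

Let $Y$ be sorted, and put $a_0=r_1$, $a_{n+1}=-\infty$, and $b_{n+1}=r_2$. Up to boundaries, the region below $\mathbf r$ that $Y$ does not dominate consists of the disjoint stripes

$$(a_i,a_{i-1})\times(-\infty,b_i),\qquad i=1,\dots,n+1.$$

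The part of a stripe that $\mathbf y$ dominates is a rectangle, possibly empty. Adding up width times height gives

$$I(\mathbf y)=\sum_{i=1}^{n+1}\bigl[(a_{i-1}-y_1)^+-(a_i-y_1)^+\bigr]\,(b_i-y_2)^+ . \tag{2}$$

For $\mathbf y=\mathbf F$, width and height are independent, so their expectations multiply. With $u_i=e_1(a_i)$, $u_{n+1}=0$, and $v_i=e_2(b_i)$, we obtain

$$\mathrm{EHVI}=\sum_{i=1}^{n+1}(u_{i-1}-u_i)\,v_i . \tag{3}$$

Each term takes constant time. This proves the upper bound in (a), and sorting first gives the upper bound in (b).

### Optimality of the Algorithm

Fix $\mu,\sigma,\mathbf r$ as in the theorem. Let $J_j=(-\infty,r_j)$ if $\sigma_j>0$, and $J_j=(\mu_j,r_j)$ if $\sigma_j=0$. On $J_j\cup\{r_j\}$ the function $e_j$ has positive derivative and agrees with an entire function, namely (1) or $t-\mu_j$. From now on $e_j$ denotes this entire function.

For a permutation $\pi$ of $1,\dots,n$, let $C_\pi\subseteq\mathbb R^{2n}$ consist of the inputs $Y\in(J_1\times J_2)^n$ with

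$$a_{\pi(1)}>\dots>a_{\pi(n)},\qquad b_{\pi(1)}<\dots<b_{\pi(n)}.$$

This is a non-empty open set of valid inputs. Put $\pi(0)=0$ and $\pi(n+1)=n+1$. By (3), the EHVI on $C_\pi$ equals the entire function

$$H_\pi=\sum_{i=1}^{n+1}\bigl(u_{\pi(i-1)}-u_{\pi(i)}\bigr)\,v_{\pi(i)} .$$

For $1\le l\le n$, only $v_l$ depends on $b_l$. Therefore

$$\frac{\partial H_\pi}{\partial b_l}=(u_k-u_l)\,e_2'(b_l),\qquad\text{where $k$ immediately precedes $l$ in }\pi(0),\pi(1),\dots,\pi(n). \tag{4}$$

*Sorted input.* On $C_{\mathrm{id}}$ all $n$ derivatives (4) are positive. If a run on such an input did not read some $b_l$, a small change of $b_l$ would alter the EHVI but not the output. So $n$ steps are needed, which proves (a).

*Unsorted input.* At any point of any $C_\rho$, the numbers $u_0,\dots,u_n$ are distinct and $e_2'(b_l)>0$. By (4), the gradient of $H_\pi$ at that point determines the predecessor of every $l$, and hence determines $\pi$. So for $\pi\ne\rho$, the functions $H_\pi$ and $H_\rho$ do not coincide on any ball in $C_\rho$. By Lemma 1, at least $\log_2n!=\Omega(n\log n)$ tests are needed. This proves (b) and completes the proof of Theorem 1. $\square$

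## Numerical Example

We use the data of Example 1 in [7]: $Y=((3,1),(2,1.5),(1,2.5))$, $\mathbf r=(4,4)$, $\mu=(2,1.5)$, and $\sigma=(0.7,0.6)$. Rounded to four decimals, the terms of (3) are as follows.

| $i$ | $u_{i-1}$ | $u_i$ | $v_i$ | $(u_{i-1}-u_i)v_i$ |
|---|---|---|---|---|
| 1 | 2.0004 | 1.0241 | 0.0680 | 0.0664 |
| 2 | 1.0241 | 0.2793 | 0.2394 | 0.1783 |
| 3 | 0.2793 | 0.0241 | 1.0119 | 0.2582 |
| 4 | 0.0241 | 0 | 2.5000 | 0.0602 |

Their sum gives $\mathrm{EHVI}\approx0.563$.

## Notes and Further Reading

The idea of proving lower bounds by analytic continuation goes back to Shamos and Yuval [12], and Lemma 1 is an instance of it. Counting leaves is the classical argument for sorting. A related conversion of branching algorithms into arithmetic circuits appears in [6, Appendix E], in a study of the hypervolume in growing dimension. To our knowledge, the application to the planar bound through (4) is new.

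Lemma 1 does not use the form of the tests. The bound in (b) therefore holds even if a test may ask any yes/no question about the input. With $\sigma=0$, it covers algebraic decision trees of any degree with rational outputs. The proof does use that the algorithm returns the value of the EHVI. It says nothing about merely comparing that value with a threshold.

Square roots are not among our operations, and Lemma 1 would fail with them because $\sqrt{x^2}=|x|$ hides a comparison. Ben-Or's algebraic computation trees [1] allow square roots but not exp or erf. Although Theorem 1 does not need this, the time bound for those trees also follows from (4).

To see this, take $\mu=\sigma=0$ and $\mathbf r=(1,1)$, so that the $H_\pi$ are distinct polynomials with integer coefficients. Let the tree have depth $T$, and let $K$ be the countable field generated by its constants. Choose points $x_\pi\in C_\pi$ and a point $x^*\in\mathbb R^{2n}$, each with coordinates algebraically independent over $K$. The $K$-isomorphism $K(x_\pi)\to K(x^*)$ sending $x_\pi$ to $x^*$ extends to an embedding of the algebraic closure into $\mathbb C$. It turns the run on $x_\pi$ into an evaluation of the same expression at $x^*$, with some choice of signs for the roots and with result $H_\pi(x^*)$. These $n!$ results are distinct. There are at most $2^T$ leaves, each with at most $2^T$ choices of signs, so $4^T\ge n!$.

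## Summary and Outlook

For two objectives with independent Gaussian predictions, the complexity of the EHVI can be read off from formula (3). Evaluating the formula gives the upper bounds, and differentiating it gives the lower bounds. All bounds hold in one model, the real RAM with arithmetic, exp, and erf, and for every fixed choice of parameters for which the EHVI is not identically zero.

Counting leaves has a natural limit. For any fixed number $m$ of objectives there are only $(n!)^m$ orders of the coordinates, so counting orders cannot give more than $\Omega(n\log n)$. Stronger bounds for many objectives would need a different idea.
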